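# The Minimax Cost of Choosing among Sobolev Kernels in Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized policy evaluation drives the Bellman residual to zero at the regression rate when the value function lies in a known Sobolev space on which the transition operator is bounded. We ask what happens when this is only known to hold for one of finitely many spaces. For every finite family of product Sobolev kernels on a torus, we determine the minimax rate of the Bellman residual up to logarithmic factors. The transitions are i.i.d. from an arbitrary sampling distribution, and the learner knows this distribution and the norm bounds.

The exponent is the smaller of the regression exponent and the least bottleneck weight of a cycle in an explicit directed graph on the kernels. Unlike in regression, choosing the kernel can therefore cost a power of the sample size $n$. With two inputs of smoothness $1$ and $l>7/2$, not knowing which is which changes the rate from $n^{-1/3}$ to $n^{-2/(2l-1)}$. There are three kernels such that any two allow the rate $n^{-1/3}$, while all three together allow only $n^{-2/9}$. If only the policy's value is wanted and concentrability is bounded, the obstructions formed by two kernels persist and the longer ones disappear.

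## 1 Introduction

Reinforcement learning (RL) in a continuous state space needs a function space in which to represent values, and the user rarely knows the right one. In regression this is a small difficulty. One fits an estimate with each of a few kernels and compares the fits on held-out data, and the winner converges as fast as if the right kernel had been known [10].

Farahmand, Ghavamzadeh, Szepesvári and Mannor [5] proposed to reach the same position in RL in two steps: first build methods that are optimal for each given regularity, then select the regularity from data. They carried out the first step. If the value function lies in a Sobolev space of order $k>d/2$ and the Bellman operator is bounded on that space, their algorithms have a Bellman residual of order $n^{-k/(2k+d)}$, up to logarithms. They concluded that, as far as rates go, RL is no harder than regression.

In this paper we show that this conclusion does not survive the second step, and we find by how much it fails. The state consists of $D$ blocks of $d$ inputs. A candidate kernel is a vector $k=(k_1,\dots,k_D)$ that assigns a smoothness $k_b>d/2$ to each block. The learner holds a finite family $\mathcal K$ of candidates, and the assumptions of [5] hold for an unknown member. Put $k_*=\min_b k_b$ and

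$$
w(k,l)=\frac{2k_*}{d}\,\min_b\frac{2l_b-d}{2k_b-d}.
$$

For i.i.d. transitions from an arbitrary known distribution, with known norm bounds, we prove that the minimax Bellman residual is $n^{-\beta^*}$ up to logarithms, where

$$
\beta^*=\min\Big\{\ \min_{k\in\mathcal K}\frac{k_*}{2k_*+d},\ \ \min_{\text{cycles in }\mathcal K}\ \max_{\text{edges }(k,l)}w(k,l)\ \Big\}. \tag{1}
$$

The first term is the regression exponent. The second can be arbitrarily small while the first stays fixed. The lower bound applies to all estimators. Complete proofs are in the appendices.

Earlier nonparametric lower bounds for policy evaluation fix the function space and recover regression exponents [3, 4]. Positive results on selection need additional structure. BErMin [7] and its relatives [16] need a good regression estimate of the Bellman backup of every candidate, including the wrong ones. ModBE [12] needs nested classes. Tournament methods need a bounded transition density relative to the data distribution [15], or coercivity or estimated occupancy ratios [14].

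The closest negative result is that of Lee et al. [12, Appendix A]. They show that selection can be impossible for two specially constructed classes, each containing a single function. That result gives no rate for standard function spaces, which approximate one another and, as (1) shows, always admit a polynomial rate. We know of no earlier determination of this rate, and of no earlier obstruction that needs three or more classes.

Our lower bound borrows the hidden set of reachable states from Foster et al. [9], and random signs from nonparametric testing [11]. Our upper bound estimates a squared norm by a U-statistic, as in [2] and, for Bellman residuals, [8]. The new ingredients are a telescoping system of finite differences that realizes a cycle, and a test that examines each amplitude scale of a candidate at its own resolution.

## 2 Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$. We consider a discounted Markov decision process (MDP) with state space $\mathcal X=(\mathbb T^d)^D$, a set $\mathcal A$ of $M$ actions, and discount factor $\gamma\in(0,1)$. A state is written $x=(x_1,\dots,x_D)$ with blocks $x_b\in\mathbb T^d$. A deterministic policy $\pi$ is to be evaluated.

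**Assumption A1 (Sampling).** The data are $n\ge3$ independent copies of $(Z,R,Z')$. Here $Z=(X,A)$ has law $\nu$, the reward satisfies $|R|\le R_{\max}$, and $Z'=(X',\pi(X'))$, where $X'$ is the next state.

Write $r$ for the mean reward and $P^\pi$ for the transition operator on state-action pairs. The action-value function $Q^\pi$ is the bounded fixed point of $T^\pi Q=r+\gamma P^\pi Q$. The *Bellman residual* of a bounded function $Q$ is

$$
g_Q=Q-T^\pi Q=(I-\gamma P^\pi)(Q-Q^\pi).
$$

As in [1] and [5, Theorem 2], the loss is its $L^2(\nu)$-norm $\|g_Q\|_\nu$. For a signed measure $\mu$ we write $\mu f=\int f\,d\mu$.

The letters $c,C$ denote positive constants that depend only on $\mathcal K,d,D,M,\gamma,R_{\max}$ and the bounds $L,B$ of Assumption A2 below. They never depend on $n$ or $\nu$. We write $u\lesssim v$ for $u\le C(\log n)^Cv$.

## 3 Product Sobolev Spaces

For $\xi\in\mathbb Z^d$ let $\langle\xi\rangle=1+|\xi|$. For $k\in(d/2,\infty)^D$, the space $\mathcal H_k$ consists of the continuous real functions on $\mathcal X$ whose Fourier coefficients satisfy

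$$
J_k(f)^2=\sum_{\omega\in(\mathbb Z^d)^D}|\hat f(\omega)|^2\prod_{b=1}^D\langle\omega_b\rangle^{2k_b}<\infty .
$$

It is a reproducing kernel Hilbert space whose kernel is the product of $D$ Sobolev kernels. For $D=1$ it is the periodic version of the space used in [5]. On $\mathcal X\times\mathcal A$ we put $J_k(Q)^2=\sum_aJ_k(Q(\cdot,a))^2$.

### 3.1 The Graph of a Family

Fix a finite set $\mathcal K\subset(d/2,\infty)^D$, and let $N$ be the least integer that exceeds every entry of every member. For $k,l\in\mathcal K$ define

$$
\theta(k,l)=\min_b\frac{2l_b-d}{2k_b-d},\qquad w(k,l)=\frac{2k_*}{d}\,\theta(k,l),\qquad s(k,l)=\max\Big\{0,\frac1{\theta(k,l)}-1\Big\}.
$$

For each edge $(k,l)$, fix a block that attains the minimum and call it the *critical block*. Note that $w(k,k)>1$.

The weight $w$ has the following informal meaning. A function in the unit ball of $\mathcal H_l$ can have a bump of height $\varepsilon$ and width $\varepsilon^{2/(2l_b-d)}$ in the critical block $b$. A high-order finite difference at this width has size only $\varepsilon^{1/\theta}$ on the unit ball of $\mathcal H_k$. An operator that is bounded on $\mathcal H_k$ may therefore multiply this difference by a sign that varies over $\varepsilon^{-d/(\theta k_*)}$ cells. When $\varepsilon\ll n^{-w(k,l)}$ there are far more than $n^2$ cells, so no cell is sampled twice and the signs look like noise.

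A *cycle* is a sequence $k^{(1)},\dots,k^{(p)}$ of $p\ge2$ distinct members of $\mathcal K$, indexed modulo $p$. Its *weight* is $\max_qw(k^{(q)},k^{(q+1)})$. Let $\beta_{\rm cyc}$ be the least weight of a cycle, and $\beta_{\rm pair}$ the least weight of a cycle of length two. Both are infinite if $|\mathcal K|=1$. Finally, let

$$
\beta_{\rm reg}=\min_{k\in\mathcal K}\frac{k_*}{2k_*+d},\qquad \beta^*=\min\{\beta_{\rm reg},\beta_{\rm cyc}\}.
$$

**Lemma 1 (Short Cycles).** *If $\beta_{\rm cyc}<1$, then some cycle of weight $\beta_{\rm cyc}$ has pairwise distinct critical blocks. In particular, its length is at most $D$.*

### 3.2 Approximation Properties

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$, supported in the open ball of radius $1/2$. Let $e$ be the first unit vector of $\mathbb R^d$, and let $e_b$ have $e$ in block $b$ and zeros elsewhere. Define the extrapolation operator

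$$
(E_{b,h}f)(x)=\sum_{i=1}^N(-1)^{i+1}\binom Ni f(x+ihe_b).
$$

Its coefficients sum to $1$, and their absolute values sum to less than $2^N$.

**Lemma 2 (Sobolev Estimates).** *Let $k,l\in\mathcal K$ and $h,\tau\in(0,1]$.*

*(a) We have $\|f\|_\infty\le CJ_k(f)$. Multiplication by a fixed smooth function is bounded on $\mathcal H_k$.*

*(b) If $u_1,\dots,u_m\in\mathbb T^d$ are $h$-separated and $|\sigma_j|\le1$, then $f(x)=\sum_j\sigma_j\phi((x_b-u_j)/h)$ satisfies $J_k(f)\le C\sqrt m\,h^{d/2-k_b}$.*

*(c) We have $\|f-E_{b,h}f\|_\infty\le Ch^{k_b-d/2}J_k(f)$.*

*(d) For every $\nu$ there is a subspace $V(k,\tau)\subset L^2(\nu)$ of dimension at most $C\tau^{-d/k_*}\log^{D-1}(3/\tau)$ such that every $f\in\mathcal H_k$ is within $L^2(\nu)$-distance $\tau J_k(f)$ of it.*

*(e) For $f\in\mathcal H_l$ and $i\ge0$, let the $i$th layer $f_i$ be the part of the Fourier series of $f$ on which $2^i\le\prod_b\langle\omega_b\rangle^{l_b-d/2}<2^{i+1}$. Then*

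$$
\|f_i\|_\infty\le C(i+1)^{D/2}2^{-i}J_l(f),\qquad J_k(f_i)\le2^{(i+1)s(k,l)}J_l(f).
$$

Both lemmas are proved in Appendix A.

## 4 A Kernel Selection Algorithm

The algorithm takes a target exponent $\beta\in(0,\beta_{\rm reg}]$ and a threshold $\zeta$. Put $\varepsilon=n^{-\beta}$, and say that $k$ *sees* $l$ if $w(k,l)\ge\beta$. Every member sees itself.

The data are split into three batches of size $n'=\lfloor n/3\rfloor$. For a subspace $V\subset L^2(\nu)$ with finite orthonormal basis $(v_j)$, let $\Phi_V(z)=\sum_jv_j(z)v_j\in V$. If $Y$ is bounded, then $\mathbb E[Y\Phi_V(Z)]$ is the orthogonal projection of $\mathbb E[Y\mid Z=\cdot\,]$ onto $V$.

**Fitting.** For each $l\in\mathcal K$, use the first batch to compute

$$
\hat Q_l\in\operatorname*{argmin}_{J_l(Q)\le L}\|G_l(Q)\|_\nu,\qquad 
G_l(Q)=\frac1{n'}\sum_t\big(Q(Z_t)-R_t-\gamma Q(Z_t')\big)\Phi_{V(l,\varepsilon)}(Z_t). \tag{2}
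$$

This is a norm-constrained relative of REG-LSTD [5] and of sieve two-stage least squares [3].

**Scoring.** Let $f_i$ be the layers of $\hat Q_l$. For $0\le i\le i_0=\lfloor\log_2(1/\varepsilon)\rfloor$ define

$$
V_i=\sum_{k\text{ that sees }l}V\big(k,\varepsilon2^{-i\,s(k,l)}\big),\qquad 
Y_i=f_i(Z)-\gamma f_i(Z')-R\,\mathbb I_{\{i=0\}}.
$$

Let $\bar\xi$ and $\bar\xi'$ be the averages of $\xi=\sum_{i\le i_0}Y_i\Phi_{V_i}(Z)$ over the second and third batches. The score of $l$ is

$$
S_l=\sqrt{\max\{0,\langle\bar\xi,\bar\xi'\rangle_\nu\}}. \tag{3}
$$

The high layers may have very rough backups, so they need large spaces $V_i$. Their targets $Y_i$ are correspondingly small. Treating the layers separately keeps the noise of the reward and of the low layers out of the large spaces.

**Selecting.** If $\beta\le\beta_{\rm cyc}$, the relation "does not see" has no directed cycle. Hence $\mathcal K$ can be ordered so that every member sees all of its predecessors. Table 1 uses this order.

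```
SelectKernel(K, β, ζ)
  order K so that every member sees all earlier members
  for each l in K, in this order, do
     fit Q_l by (2) and compute S_l by (3)
     if S_l ≤ 2ζ then return Q_l        // l "passes"
  end for
  return the last fit
```

Table 1: The kernel selection algorithm.

## 5 Theoretical Analysis

We analyze the problem under the following condition.

**Assumption A2 (One Correct Kernel).** There is a $k\in\mathcal K$ such that (1) $J_k(Q^\pi)\le L$, and (2) $J_k(P^\pi f)\le BJ_k(f)$ for all $f\in\mathcal H_k$.

These are conditions (3) and (4) of Assumption A2 in [5]. There the second condition is written with $T^\pi$, which read literally forces $r=0$. We follow the journal version [6], which allows an additive constant for the reward.

The learner knows $\mathcal K,L,B,R_{\max},\gamma$ and $\nu$, but not $k$. Knowledge of $\nu$ strengthens our lower bounds and is a real restriction on our upper bounds. As in [5, Theorem 2], $\nu$ is otherwise arbitrary.

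Theorem 3 controls the fits and the scores, and Theorem 4 turns a cycle into a lower bound. Together they give the main result, Theorem 5. Theorem 6 then treats the policy's value.

**Theorem 3 (Fitting and Scoring Errors).** *Let A1 hold, let A2 hold with $k$, and let $0<\beta\le\beta_{\rm reg}$. Then*

$$
\mathbb E\|g_{\hat Q_k}\|_\nu\lesssim n^{-\beta},\qquad\text{and}\qquad 
\mathbb E\big|S_l-\|g_{\hat Q_l}\|_\nu\big|\lesssim n^{-\beta}\quad\text{for every $l$ that $k$ sees.}
$$

**Theorem 4 (Lower Bound from a Cycle).** *Let $M=1$, $L,R_{\max}>0$ and $B>1$. Suppose that $\mathcal K$ has a cycle of length $p$ and weight $\beta<1$ with distinct critical blocks. For all large $n$ there are a distribution $\nu$ and finitely many MDPs with deterministic rewards, all satisfying A1 and A2, with the following properties.*

*(i) For every estimator $\hat Q$, one of the MDPs has $\|g_{\hat Q}\|_\nu\ge cn^{-\beta}$ with probability at least $1/(3p)$.*

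*(ii) If $p=2$, there is a state $x^0$ such that $\delta_{x^0}(P^\pi)^t\le6N\nu$ for all $t\ge0$ in all the MDPs. Every estimator of $Q^\pi(x^0)$ errs by at least $cn^{-\beta}$ with probability at least $1/3$ in one of them.*

These two theorems are proved in Appendices B and C. Since $B$ may be arbitrarily close to $1$, the lower bound holds even when $T^\pi$ is a contraction of the correct space.

**Theorem 5 (Minimax Rate).** *Let $\delta\in(0,1)$. Run SelectKernel with $\beta=\beta^*$ and $\zeta=C\delta^{-1}n^{-\beta}(\log n)^C$ for a large enough $C$. Under A1 and A2, its output satisfies*

$$
\|\hat Q-T^\pi\hat Q\|_\nu\le3\zeta\lesssim\delta^{-1}n^{-\beta^*}
$$

*with probability at least $1-\delta$. Conversely, let $M=1$, $L,R_{\max}>0$ and $B>1$. For all large $n$ there is a $\nu$ such that every estimator satisfies*

$$
\|\hat Q-T^\pi\hat Q\|_\nu\ge cn^{-\beta^*}
$$

*with probability at least $1/(3D)$ in some MDP obeying A1 and A2.*

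*Proof.* Let $k$ be a correct member. By Theorem 3, Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\|g_{\hat Q_k}\|_\nu\le\zeta,\qquad \big|S_l-\|g_{\hat Q_l}\|_\nu\big|\le\zeta\quad\text{for all $l$ that $k$ sees.} \tag{4}
$$

On this event $k$ passes, so the returned member $l$ is $k$ or a predecessor of $k$. Thus $k$ sees $l$, and $\|g_{\hat Q_l}\|_\nu\le S_l+\zeta\le3\zeta$.

If $\beta_{\rm cyc}<\beta_{\rm reg}$, the lower bound follows from Lemma 1 and Theorem 4(i).

Otherwise it is the usual regression bound [13, Chapter 2], which we recall. Let $k$ attain $\beta_{\rm reg}$, and let $k_b=k_*$. Take $P^\pi=I$, uniform $\nu$, and rewards $\pm R_{\max}$ with mean $(1-\gamma)Q^\pi$. Then $g_Q=(1-\gamma)(Q-Q^\pi)$. Put $h=n^{-1/(2k_*+d)}$, choose $m\asymp h^{-d}$ points $u_j$ that are $h$-separated, and consider

$$
Q^\pi(x)=c_0h^{k_*}\sum_j\sigma_j\phi((x_b-u_j)/h),\qquad\sigma\in\{\pm1\}^m .
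$$

For small $c_0$, Lemma 2(b) gives A2. By the Varshamov–Gilbert bound, at least $2^{m/8}$ of these functions are pairwise $c\,c_0h^{k_*}$ apart in $L^2(\nu)$. The Kullback–Leibler divergences between their samples are at most $Cc_0^2nh^{2k_*}\le Cc_0^2m$. For small $c_0$, Fano's inequality gives an error of order $h^{k_*}=n^{-\beta_{\rm reg}}$ with probability at least $1/2$. □

We make three observations. In the two examples all members have the same $k_*$, so any gap between $\beta^*$ and $\beta_{\rm reg}$ is exactly the cost of not knowing the kernel.

1) *Two kernels can be harder than regression.* Let $D=2$ and $\mathcal K=\{(k,l),(l,k)\}$ for numbers $d/2<k<l$. Then

$$
\beta^*=\min\Big\{\frac k{2k+d},\ \frac{2k(2k-d)}{d(2l-d)}\Big\}.
$$

The regression exponent is attainable if and only if $l\le4k^2/d-d/2$. For $d=k=1$ and $l=4$, the exponent drops from $1/3$ to $2/7$. It tends to zero as $l\to\infty$.

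2) *The difficulty of a family cannot be read from its pairs.* Let $d=1$ and $D\ge3$, and let $\mathcal K$ consist of the $D$ cyclic shifts of $(1,5,2,\dots,2)$. The numbers $2k_b-1$ are $1$, $9$ and $3$. So $w(k,l)=2/9$ if $l$ has its $1$ where $k$ has its $5$, and $w(k,l)\ge2/3$ otherwise. The edges of weight $2/9$ form a single cycle through all $D$ members. Hence every nonempty proper subfamily has exponent $1/3$, while the whole family has exponent $2/9$.

3) *Obstructions have at most $D$ members.* By Lemma 1, every family has the exponent of its hardest subfamily of size at most $D$. The second example shows that this size cannot be reduced. For $D=1$, the isotropic scale of [5], we get $\beta^*=\beta_{\rm reg}$.

A small residual is often sought in order to estimate the value $\rho Q^\pi$ under a known initial distribution $\rho$. For this purpose longer cycles do no harm.

**Theorem 6 (Policy Value).** *In addition to A1 and A2, suppose that $\rho(P^\pi)^t\le C_0\nu$ for all $t\ge0$, with $\rho$ and $C_0$ known. Then $\rho Q^\pi$ can be estimated with error*

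$$
\lesssim\sqrt{C_0}\,\delta^{-1}n^{-\min\{\beta_{\rm reg},\beta_{\rm pair}\}}
$$

*with probability at least $1-\delta$. If $\beta_{\rm pair}\le\beta_{\rm reg}$, $C_0\ge6N$ and $B>1$, this exponent cannot be improved, already for $M=1$.*

*Proof.* Since $Q-Q^\pi=\sum_t\gamma^t(P^\pi)^tg_Q$, we have $|\rho Q-\rho Q^\pi|\le\Gamma\|g_Q\|_\nu$ with $\Gamma=\sqrt{C_0}/(1-\gamma)$.

Compute all fits and scores with $\beta=\min\{\beta_{\rm reg},\beta_{\rm pair}\}$ and the corresponding $\zeta$. Of any two members, at least one now sees the other. Call $l$ *coherent* if it passes and $|\rho\hat Q_l-\rho\hat Q_{l'}|\le4\Gamma\zeta$ for every passing $l'$ that $l$ sees. Return $\rho\hat Q_l$ for any coherent $l$, or $0$ if there is none.

On the event (4), every passing member that $k$ sees has residual at most $3\zeta$, so $k$ is coherent. If $l$ is also coherent, then one of $k,l$ sees the other, and so $|\rho\hat Q_l-\rho\hat Q_k|\le4\Gamma\zeta$. The error is therefore at most $5\Gamma\zeta$.

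For the lower bound, take a two-cycle $(k,l)$ of weight $\beta_{\rm pair}<1$. Both edges have $\theta<1$, so $l_b<k_b$ in one critical block and $k_b<l_b$ in the other. The two blocks are distinct, and Theorem 4(ii) applies. □

## 6 Conclusions and Future Work

We determined the minimax exponent of the Bellman residual when one of finitely many product Sobolev kernels is correct and the sampling distribution is known. Each kernel alone allows the regression rate. The family allows the regression rate of its roughest member exactly when it has no cycle of weight below that exponent. In particular, no form of cross-validation can make regularized policy evaluation rate-adaptive over all anisotropic Sobolev kernels under the assumptions of [5].

Three questions remain open. When $\nu$ is unknown our lower bounds still hold, but we have not shown that they are attained. Our hard distributions are not stationary for the dynamics, and some next states fall outside their support, so data from long trajectories may allow better rates. Finally, we imposed A2 only for the evaluated policy. The policy iteration bound of [5] needs it for every greedy policy encountered, and we make no claim about selection under that stronger condition.

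## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Take a shortest closed walk all of whose edges have weight at most $\beta_{\rm cyc}$. Its vertices are distinct, and it is not a loop because $w(k,k)>1$. So it is a cycle of weight $\beta_{\rm cyc}$.

Suppose that the edges leaving $k^{(q)}$ and $k^{(q')}$, with $q\ne q'$, have the same critical block $b$. By symmetry we may assume $k_b^{(q'+1)}\le k_b^{(q+1)}$. Then

$$
w(k^{(q)},k^{(q'+1)})\le\frac{2k_*^{(q)}}d\cdot\frac{2k_b^{(q'+1)}-d}{2k_b^{(q)}-d}\le w(k^{(q)},k^{(q+1)}).
$$

Going directly from $k^{(q)}$ to $k^{(q'+1)}$ gives a shorter closed walk, a contradiction. □

**Proof of Lemma 2.** Functions on $\mathcal X\times\mathcal A$ are treated one action at a time.

(a) The first claim follows from Cauchy–Schwarz, because $2k_b>d$. The second follows from $\langle\xi+\xi'\rangle\le\langle\xi\rangle\langle\xi'\rangle$ and Young's convolution inequality.

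(b) For a function of $x_b$ alone, $J_k$ is the Sobolev norm of order $k_b$ on $\mathbb T^d$. The bumps have disjoint supports, so scaling gives the bound at orders $0$ and $N$. Hölder's inequality on the Fourier side gives the orders in between.

(c) The operator $I-E_{b,h}$ has Fourier multiplier $(1-\exp(2\pi\mathrm ih\,\omega_b\cdot e))^N$. Apply Cauchy–Schwarz together with

$$
\sum_{\xi\in\mathbb Z^d}\min\{1,h|\xi|\}^{2N}\langle\xi\rangle^{-2k_b}\le Ch^{2k_b-d}.
$$

The sums over the other blocks converge.

(d) Write $|\omega|_\times=\prod_b\langle\omega_b\rangle$. For $T\ge1$, counting $\omega_1$ first and then summing over the other blocks gives

$$
\#\{\omega:|\omega|_\times\le T\}\le Cm_T,\qquad m_T=T^d\log^{D-1}(3T).
$$

Summing over dyadic shells then gives $\sum_{|\omega|_\times>T}|\omega|_\times^{-2k_*}\le Cm_TT^{-2k_*}$.

Take $T=\tau^{-1/k_*}$, and consider the embedding into $L^2(\nu)$ of the part of $\mathcal H_k$ with frequencies $|\omega|_\times>T$. Characters have modulus one, so its squared Hilbert–Schmidt norm is at most $Cm_T\tau^2$. Hence at most $Cm_T$ of its singular values exceed $\tau$. Let $V(k,\tau)$ be spanned by the corresponding singular vectors in $L^2(\nu)$ and by the functions with frequencies $|\omega|_\times\le T$.

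(e) On the $i$th frequency set $\Omega_i$, each $\langle\omega_b\rangle$ is at most $2^{C(i+1)}$. Therefore

$$
\sum_{\omega\in\Omega_i}\prod_b\langle\omega_b\rangle^{-2l_b}\le4^{-i}\sum_{\omega\in\Omega_i}\prod_b\langle\omega_b\rangle^{-d}\le C4^{-i}(i+1)^D,
$$

and Cauchy–Schwarz gives the first bound. For the second, $k_b-l_b\le s(k,l)(l_b-d/2)$ for every $b$. Hence $\prod_b\langle\omega_b\rangle^{k_b-l_b}\le2^{(i+1)s(k,l)}$ on $\Omega_i$. □

## Appendix B: Proof of Theorem 3

Since $\beta\le\beta_{\rm reg}$, every $k'\in\mathcal K$ satisfies

$$
1\le\varepsilon^{-d/k'_*}\le n\varepsilon^2. \tag{5}
$$

**The fit.** Let $V=V(k,\varepsilon)$, with orthogonal projection $\Pi$. Then $\mathbb EG_k(Q)=\Pi g_Q$ and $\mathbb E\|\Phi_V(Z)\|_\nu^2=\dim V$.

The map $Q\mapsto(Q(Z)-\gamma Q(Z'))\Phi_V(Z)$ from $\mathcal H_k$ to $V$ has rank at most one. By Lemma 2(a), its Hilbert–Schmidt norm is at most $C\|\Phi_V(Z)\|_\nu$. The centered average of $n'$ independent copies therefore has expected squared Hilbert–Schmidt norm at most $C\dim V/n'$. The reward term obeys the same bound. So, by (5),

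$$
\Delta=\sup_{J_k(Q)\le L}\|G_k(Q)-\Pi g_Q\|_\nu\qquad\text{satisfies}\qquad\mathbb E\Delta\le C\sqrt{\dim V/n}\lesssim\varepsilon .
$$

As $Q^\pi$ is feasible in (2) and has zero residual, $\|\Pi g_{\hat Q_k}\|_\nu\le2\Delta$. Also $J_k(g_{\hat Q_k})\le2(1+B)L$ by A2. Lemma 2(d) now gives $\|g_{\hat Q_k}\|_\nu\le2\Delta+C\varepsilon$, which proves the first claim.

**The bias of the score.** Suppose that $k$ sees $l$, and condition on the first batch. Put $g=g_{\hat Q_l}$ and

$$
g_i=\mathbb E[Y_i\mid Z=\cdot\,]=f_i-\gamma P^\pi f_i-r\,\mathbb I_{\{i=0\}}.
$$

By A2 we have $J_k(r)\le(1+B)L$. Together with Lemma 2(e), A2 then gives $J_k(g_i)\le C2^{i\,s(k,l)}$. If $\Pi_i$ is the projection onto $V_i$, it follows that $\|g_i-\Pi_ig_i\|_\nu\le C\varepsilon$.

The layers beyond $i_0$ have total supremum norm $\lesssim\varepsilon$. Thus $\bar g=\mathbb E\xi=\sum_{i\le i_0}\Pi_ig_i$ satisfies

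$$
\|\bar g-g\|_\nu\lesssim\varepsilon. \tag{6}
$$

**The dimensions.** We claim that

$$
4^{-i}\sqrt{\dim V_i}\lesssim n\varepsilon^2\qquad(0\le i\le i_0). \tag{7}
$$

By Lemma 2(d), it suffices to bound $4^{-t}(\varepsilon^{-1}2^{t\,s(k',l)})^{d/(2k'_*)}$ for each $k'$ that sees $l$ and each real $t\in[0,\log_2(1/\varepsilon)]$. This expression is exponential in $t$, so we check the endpoints. At $t=0$, use (5). At $2^{-t}=\varepsilon$, it equals $\varepsilon^2\varepsilon^{-y}$ with

$$
y=\frac{(1+s(k',l))\,d}{2k'_*}=\max\Big\{\frac1{w(k',l)},\frac d{2k'_*}\Big\}\le\frac1\beta .
$$

Hence $\varepsilon^{-y}\le n$, and (7) follows.

**The variance of the score.** Let $\Sigma$ be the covariance operator of $\xi$. Lemma 2(e) gives $|Y_i|\lesssim2^{-i}$, and there are $O(\log n)$ layers. So for every $v\in L^2(\nu)$,

$$
\langle v,\Sigma v\rangle_\nu\le\mathbb E\Big(\sum_iY_i(\Pi_iv)(Z)\Big)^2\lesssim\sum_i4^{-i}\|\Pi_iv\|_\nu^2 .
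$$

The operator and Hilbert–Schmidt norms are monotone on positive operators. Thus $\|\Sigma\|_{\rm op}\lesssim1$ and, by (7), $\|\Sigma\|_{\rm HS}\lesssim n\varepsilon^2$.

By independence of the batches, $U=\langle\bar\xi,\bar\xi'\rangle_\nu$ has mean $\|\bar g\|_\nu^2$ and variance

$$
\frac{2\langle\bar g,\Sigma\bar g\rangle_\nu}{n'}+\frac{\|\Sigma\|_{\rm HS}^2}{n'^2}\lesssim\varepsilon^2\|\bar g\|_\nu^2+\varepsilon^4 .
$$

Finally,

$$
\big|S_l-\|\bar g\|_\nu\big|\le\min\Big\{\frac{|U-\mathbb EU|}{\|\bar g\|_\nu},\ |U-\mathbb EU|^{1/2}\Big\}.
$$

Use the first bound if $\|\bar g\|_\nu\ge\varepsilon$, and the second otherwise. In both cases the expectation is $\lesssim\varepsilon$, and (6) completes the proof. □

## Appendix C: Proof of Theorem 4

There is one action, which we omit from the notation. Let the cycle be $k^{(1)},\dots,k^{(p)}$, and let $b_q$ be the critical block of the edge $(k^{(q)},k^{(q+1)})$. Put $\varepsilon=n^{-\beta}$ and $\alpha=c_0\varepsilon$, where $c_0$ is a small constant chosen in Step 3.

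**Step 1: Finite differences.** Let

$$
h_q=\varepsilon^{2/(2k^{(q+1)}_{b_q}-d)},\qquad E_q=E_{b_q,h_q}.
$$

Define finitely supported signed measures by

$$
\lambda_1f=\big((I-E_1)f\big)(0),\qquad\lambda_qf=\big(E_2\cdots E_{q-1}(I-E_q)f\big)(0)\quad(2\le q\le p),
$$

where the product $E_2\cdots E_{q-1}$ is empty for $q=2$. Each $\lambda_q$ has total mass zero and total variation at most $2^{Np}$. The sum over $q\ge2$ telescopes, so

$$
\sum_{q=2}^p\lambda_qf-\lambda_1f=(E_1f)(0)-(E_2\cdots E_pf)(0). \tag{8}
$$

The two terms on the right are linear combinations of the values of $f$ on

$$
F_1=\{ih_1e_{b_1}:1\le i\le N\}\qquad\text{and}\qquad F_2=\Big\{\sum_{q=2}^pi_qh_qe_{b_q}:1\le i_q\le N\Big\},
$$

respectively. In each combination the coefficients sum to $1$, and their absolute values sum to at most $2^{Np}$. Put $F=F_1\cup F_2$.

Lemma 2(c) and $\beta\ge w(k^{(q)},k^{(q+1)})$ give

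$$
|\lambda_qf|\le C\varepsilon^{1/\theta(k^{(q)},k^{(q+1)})}J_{k^{(q)}}(f)\le Cn^{-2k_*^{(q)}/d}J_{k^{(q)}}(f). \tag{9}
$$

Let $\mu$ be the measure with $\mu(\{x\})=\max_q|\lambda_q(\{x\})|$. Its total mass $|\mu|$ lies between $1$ and $p2^{Np}$.

**Step 2: Transitions.** Fix three disjoint closed balls $O_0,O_1,O_2\subset\mathbb T^d$, with $O_0$ centered at $0$. Take $n$ so large that every $(N+1)h_q$ is smaller than the radius of $O_0$. For $i=1,2$, fix a smooth $\chi_i:\mathbb T^d\to[0,1]$ that is supported in $O_i$ and equals $1$ on the concentric ball of half the radius.

Let $m=4n^2$ and $h=c\,m^{-1/d}$. For small $c$ we can choose $2m$ points $u_{j,\pm}$, $1\le j\le m$, that are $h$-separated and whose $h/2$-neighborhoods lie in $\{\chi_1=1\}$. Let $x^{j,\pm}$ be the state all of whose blocks equal $u_{j,\pm}$. Let $x^0$ be the state all of whose blocks equal the center of $O_2$. For $\sigma\in\{\pm1\}^m$, put

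$$
\psi_\sigma(u)=\sum_{j=1}^m\sigma_j\Big[\phi\Big(\frac{u-u_{j,+}}h\Big)-\phi\Big(\frac{u-u_{j,-}}h\Big)\Big].
$$

There is one MDP for each pair $(q,\sigma)$. In it, $u$ denotes the block of $x$ at a fixed position where $k^{(q)}$ is smallest. The transition operator is

$$
(Pf)(x)=f(x)+\eta\Big[\chi_1(u)\big(\mu f-|\mu|f(x)\big)-\psi_\sigma(u)\,\lambda_qf+\chi_2(u)\Big(\frac1m\sum_jf(x^{j,\sigma_j})-f(x)\Big)\Big]. \tag{10}
$$

We have $|\psi_\sigma|\le\chi_1$, $|\lambda_q|\le\mu$, $\lambda_q1=0$ and $\chi_1\chi_2=0$. So (10) is a Markov kernel whenever $0<\eta\le1/(p2^{Np})$.

By Lemma 2(b), the function $x\mapsto\psi_\sigma(u)$ has $J_{k^{(q)}}$-norm at most $Cn^{2k_*^{(q)}/d}$. This growth is cancelled by (9). The other terms in the bracket are bounded by Lemma 2(a). Hence $P$ has norm at most $1+C\eta$ on $\mathcal H_{k^{(q)}}$. Fix $\eta$, independently of $n$, so that this norm is at most $\min\{B,\gamma^{-1/2}\}$ for every $q$.

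**Step 3: Rewards and sampling.** The MDP $(q,\sigma)$ has the deterministic reward $r_q$, where

$$
r_2(x)=\alpha\sum_{i=1}^N\phi\Big(\frac{x_{b_1}-ih_1e}{h_1}\Big),\qquad r_{q+1}(x)=\alpha\,\phi\Big(\frac{x_{b_q}}{h_q}\Big)\quad(2\le q\le p),
$$

and $r_{p+1}$ means $r_1$. Lemma 2(b) and the choice of the widths give $J_{k^{(q)}}(r_q)\le Cc_0$ for every $q$. Thus $Q^\pi=\sum_t\gamma^tP^tr_q$ has norm at most $Cc_0/(1-\sqrt\gamma)$. Choose $c_0\le R_{\max}$ so that this is at most $L$. Then A2 holds with $k^{(q)}$.

Let $\nu$ be the equal mixture of the point mass at $x^0$, the uniform law on the $2m$ states $x^{j,\pm}$, and the uniform law on $F$. Because the blocks $b_q$ are distinct, *all the rewards agree on the support of $\nu$*. They equal $\alpha$ on $F_1$ and vanish on the rest of the support. The states of $F$ are absorbing in every MDP.

**Step 4: The law of the data.** Say that an observation *touches* $j$ if its state or its next state is $x^{j,+}$ or $x^{j,-}$. By (10), an observation touches at most one index. Only two kinds of transition from the support of $\nu$ depend on $(q,\sigma)$:

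$$
P(\{x^{j,\pm}\}\mid x^0)=\eta\,\frac{1\pm\sigma_j}{2m},\qquad P(\{y\}\mid x^{j,\pm})=\eta\big(\mu(\{y\})\mp\sigma_j\lambda_q(\{y\})\big)\quad(y\in\operatorname{supp}\mu).
$$

So an observation $o$ that touches $j$ has probability $\kappa(o)+\sigma_j\kappa_q(o)$, and one that touches no index has probability $\kappa(o)$. Here $\kappa_q$ does not depend on $\sigma$, and $\kappa$ is a probability distribution that depends on neither $q$ nor $\sigma$.

Call a sample *simple* if no index is touched by two observations. Under $\kappa$, each index is touched with probability at most $1/m$, by symmetry. Hence

$$
\kappa^{\otimes n}(\text{simple})\ge1-\binom n2\frac1m\ge\frac78 .
$$

Let $\mathbb P_q$ be the joint law of a uniformly random $\sigma$ and a sample from the MDP $(q,\sigma)$. Independence of the signs has two consequences:

- A simple sample has the same probability under every $\mathbb P_q$ as under $\kappa^{\otimes n}$.
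- Given the sample, the untouched signs are independent and uniform.

For a randomized estimator, we also condition on its random seed in what follows.

**Step 5: Proof of (i).** Fix a simple sample, and hence $\hat Q$. On $F$ the residual is $g=(1-\gamma)\hat Q-r_q$, which is the same in all the MDPs. Applying (8) to $(1-\gamma)\hat Q$ gives

$$
(1-\gamma)\Big(\sum_{q=2}^p\lambda_q\hat Q-\lambda_1\hat Q\Big)=\alpha+(E_1g)(0)-(E_2\cdots E_pg)(0).
$$

There are two cases.

*Case 1: $\max_F|g|\ge2^{-Np-2}\alpha$.* Each point of $F$ has $\nu$-mass at least $c$, so $\|g\|_\nu\ge c\alpha$ in every MDP.

*Case 2: $\max_F|g|<2^{-Np-2}\alpha$.* The right-hand side is then at least $\alpha/2$, so $|\lambda_q\hat Q|\ge\alpha/(2p)$ for some $q$. In the MDP $(q,\sigma)$, equation (10) gives

$$
g(x^{j,+})=A_j+\gamma\eta\,\sigma_j\,\lambda_q\hat Q,
$$

where $A_j$ is determined by $\hat Q$. At least one of the two values of $\sigma_j$ makes $|g(x^{j,+})|\ge\gamma\eta\alpha/(2p)$.

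At least $m/2$ indices are untouched. With conditional $\mathbb P_q$-probability at least $1/2$, this inequality holds for at least half of them. Each $x^{j,+}$ has $\nu$-mass $1/(6m)$, so on that event $\|g\|_\nu\ge c\alpha$.

Thus for every simple sample there is a $q$ under which $\|g\|_\nu\ge c\alpha$ has conditional probability at least $1/2$. Summing over simple samples gives

$$
\sum_{q=1}^p\mathbb P_q\big(\|g_{\hat Q}\|_\nu\ge c\alpha\big)\ge\frac7{16}.
$$

So in some MDP $(q,\sigma)$ the probability is at least $7/(16p)\ge1/(3p)$.

**Step 6: Proof of (ii).** Let $p=2$. Then $\mu$ is supported on $\{0\}\cup F$, and $\mu(\{0\})=\lambda_1(\{0\})=\lambda_2(\{0\})=1$. Hence $\mu-\lambda_q$ is supported on $F$.

Started at $x^0$, the chain waits and then moves to $x^{j,\sigma_j}$ for a uniform $j$. There $\psi_\sigma=1$, so it waits again and is then absorbed in $F$ with law $(\mu-\lambda_q)/|\mu|$. At any time, each $x^{j,\pm}$ has probability at most $1/m$. Since $|F|=2N$, this gives $\delta_{x^0}P^t\le6N\nu$.

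Solving the Bellman equation along this path gives

$$
Q^\pi(x^0)=\frac{\gamma\eta}{1-\gamma+\gamma\eta}\cdot\frac{\gamma\eta}{1-\gamma+\gamma\eta|\mu|}\cdot\frac{\alpha\,(\mu-\lambda_q)(F_1)}{1-\gamma},
$$

which does not depend on $\sigma$. Since $\lambda_1(F_1)=-1$ and $\lambda_2(F_1)=0$, the values for $q=1$ and $q=2$ differ by at least $c\alpha$.

On each simple sample, any estimate is at least $c\alpha/2$ away from one of the two values. By Step 4, the two error probabilities sum to at least $7/8$. Hence in some MDP $(q,\sigma)$ the error probability is at least $7/16>1/3$. □
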